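# A Short Proof of the Strong Regret and Constraint Violation Bounds for Penalty Matching Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2026) state that their algorithm APMPO has $\tilde O(\sqrt K)$ strong regret and strong constraint violation over $K$ episodes of a linear constrained MDP satisfying Slater's condition. We give a short, complete proof of a corrected form of this theorem. A correction is unavoidable: both printed violation bounds are false for the printed algorithm. The main repair, a constant learning rate tied to the penalty parameter, is also what shortens the proof. Hoeffding's lemma then gives one inequality from which all the guarantees follow. We also adjust the value estimator so that uniform concentration can be proved. Our bounds have the printed dependence on $K$ and on the Slater constant, with the estimation term $\sqrt{d^3H^3K}$ replaced by $\sqrt{d^3H^4K}+d^3H^4$. The printed power of $H$ comes from an inconsistent choice of bonus, and a second example shows that it fails too.

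## 1. Introduction

In a constrained Markov decision process (CMDP), a learner maximizes expected reward while keeping expected utility above a threshold (Altman, 1999). The usual regret and violation are signed sums, so a surplus in one episode can hide a deficit in another. The *strong* metrics of Efroni et al. (2020) add up only the deficits.

For CMDPs with $d$ linear features and horizon $H$, Peng et al. (2026) propose APMPO. In each episode it evaluates the current policy optimistically, sets a penalty proportional to the estimated utility shortfall, and takes one mirror-descent step. Their main theorem (Theorem 5.5, derived from Theorem 5.2) bounds both strong metrics by $\tilde O(\sqrt K)$. Its proof combines an adaptive-step mirror-descent bound, a backward induction, a self-bounding inequality, two comparator policies and strong duality. This suggests a question:

*How much of this machinery does the penalty rule need?*

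None of it is needed, and the adaptive step size invalidates the theorem. Table 1 summarizes the results.

| Source | Strong regret | Strong violation | Estimation term $E$ |
|---|---|---|---|
| Peng et al. (2026), as printed | $(\sqrt{KH^7}+HE)/\rho$ | $\sqrt{KH^5}+E$ | $\sqrt{d^3H^3K}$ |
| This paper (repaired APMPO) | $(\sqrt{KH^7}+HE)/\rho$ | $\sqrt{KH^5}+E$ | $\sqrt{d^3H^4K}+d^3H^4$ |
| Zhou (2026), price search | $E$ | $E$ | $\sqrt{d^5H^4K}$ |

*Table 1. Bounds up to logarithms. The first two rows assume a known Slater constant $\rho$. The last needs no Slater condition.*

- **A short proof.** With a constant learning rate, the cost of each policy update is absorbed by the penalty of the same episode (Lemma 5.5). This one lemma gives the results for unknown $\rho$, for known $\rho$, and without Slater's condition. The only nonelementary result we quote is the standard self-normalized martingale bound.
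- **A necessary correction.** We do not prove the printed statement, because it is false (Propositions 5.8 and 5.9). Section 4 lists our changes to the algorithm, and Remark 5.3 lists every difference in the bounds.

## 2. Related Works

The penalty rule and the conversion from weak to strong regret are taken from Peng et al. (2026). Stradi et al. (2025) obtained strong $\tilde O(\sqrt K)$ bounds by policy optimization in tabular CMDPs.

Another line of work searches for a multiplier inside each episode, repeating the regression for every candidate. Ghosh et al. (2024) use an exponentially large grid. Kitamura et al. (2025) use bisection and a known safe policy. The closest later result is that of Zhou (2026), who combines bisection with adaptively rebuilt feature bases. His theorem needs neither Slater's condition nor the usual norm bound on the transition measures, and it loses a factor $d$. Its proof must control both the search and the number of basis changes, the latter being the price of the weaker assumption. Our proof has neither step. Yu et al. (2026) bound weak regret and strong violation in adversarial linear CMDPs using an exponential Lyapunov function.

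Several of our devices have precedents.

- Running exponential weights at each state is due to Even-Dar et al. (2009); Cai et al. (2020) give an optimistic version.
- Absorbing a squared gradient into a quadratic penalty comes from constrained online convex optimization (Mahdavi et al., 2012; Yuan and Lamperski, 2018).
- Sherman et al. (2024) and Cassel and Rosenberg (2024) keep the policy class small by freezing bonuses and truncating estimates according to uncertainty. Interpolation toward an optimistic default value appears in Zanette et al. (2020).
- Our rank-one summary of the Gram matrix is a deterministic relative of online row sampling (Cohen et al., 2016; Kong et al., 2021).
- Orabona and Pál (2018) showed that entropic mirror descent can fail with decreasing steps. Proposition 5.8 produces this effect inside a stationary CMDP.

## 3. Problem Formulation

An episode starts at a fixed state $x_1$ and lasts $H$ steps. The state space is $\mathcal S$ and the action set $\mathcal A$ is finite. After playing $a$ in state $x$ at step $h$, the learner observes a reward and a utility in $[0,1]$, with conditional means $r_h(x,a)$ and $g_h(x,a)$. It then moves to a state drawn from $P_h(\cdot|x,a)$. A policy consists of maps $\pi_h:\mathcal S\to\Delta(\mathcal A)$. For $u\in\{r,g\}$, write
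$$V_u^\pi=\mathbb E_\pi\sum_{h=1}^H u_h(x_h,a_h),\qquad T_{u,h}f=u_h+P_hf .$$
We assume that some policy meets the threshold $b$, and set $V^\star=\sup\{V_r^\pi: V_g^\pi\ge b\}$.

**Performance metrics.** Let $\pi_k$ be the policy of episode $k$. Put $\Delta_k=V^\star-V_r^{\pi_k}$ and $v_k=(b-V_g^{\pi_k})_+$. The weak regret, strong regret and strong violation are
$$\mathcal R(K)=\sum_{k=1}^K\Delta_k,\qquad \mathcal R_+(K)=\sum_{k=1}^K(\Delta_k)_+,\qquad \mathcal V_+(K)=\sum_{k=1}^K v_k .$$

**Linear function approximation.** We use the model of Jin et al. (2020).

**Assumption 3.1.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $u_h=\langle\phi,\theta_{u,h}\rangle$ and $P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$. Here $\|\theta_{u,h}\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le 1$.

The last condition is the customary reading of $\|\mu_h(\mathcal S)\|\le\sqrt d$. Peng et al. use it in their equation (69).

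Throughout, $\|z\|_M^2=z^\top Mz$, the failure probability is $p\in(0,1)$, and $\iota=\log(4dHK/p)$. The notation $\tilde O$ hides powers of $\iota$ and $\log|\mathcal A|$.

## 4. Penalty Matching with a Constant Learning Rate

---

**Repaired APMPO**

**Initialization.** Choose $\lambda\ge H^{-3}$. Set $\alpha=5H^3\lambda$, $B_h=3(H-h+1)$ and $\beta=CdH\iota$, where $C$ is a large absolute constant. Let $\pi_1$ be uniform and $\Lambda_{0,h}=M_h=I$.

**For** $k=1,\dots,K$:

- **Execution.** Play $\pi_k$. Put $\phi_h^k=\phi(x_h^k,a_h^k)$ and $\Lambda_{k,h}=\Lambda_{k-1,h}+\phi_h^k(\phi_h^k)^\top$.

- **Bonus.** For each $h$, while some $z$ satisfies $\|z\|^2_{\Lambda_{k,h}}>2\|z\|^2_{M_h}$, add $mm^\top$ to $M_h$, where
$$m=(\Lambda_{k,h}-M_h)z\,/\,\|z\|_{\Lambda_{k,h}-M_h}.$$
Then set $c=c_h^k=\min\{1,\beta\|\phi\|_{M_h^{-1}}\}$, a function of $(x,a)$.

- **Evaluation.** Let $\hat V^k_{u,H+1}=0$. For $h=H,\dots,1$ and $u\in\{r,g\}$, compute
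$$\hat w^k_{u,h}=\Lambda_{k,h}^{-1}\sum_{\tau\le k}\phi_h^\tau\big(u_h^\tau+\hat V^k_{u,h+1}(x^\tau_{h+1})\big),$$
$$\hat Q^k_{u,h}=(1-c^2)\big(\langle\hat w^k_{u,h},\phi\rangle+c\big)+c^2B_h,\qquad \hat V^k_{u,h}(x)=\sum_a\pi_{k,h}(a|x)\hat Q^k_{u,h}(x,a).$$

- **Penalty.** With $\hat V_u^k=\hat V^k_{u,1}(x_1)$, set $s_k=(b-\hat V_g^k)_+$ and $\eta_k=\lambda s_k$.

- **Update.** With $F_h^k=\hat Q^k_{r,h}+\eta_k\hat Q^k_{g,h}$, set
$$\pi_{k+1,h}(a|x)\propto\pi_{k,h}(a|x)\exp\big(F_h^k(x,a)/\alpha\big).$$

---

The algorithm is model-free and makes one backward pass and one policy update per episode. The vector $z$ is found by an eigenvalue computation, and each $M_h$ changes at most $d\log_2(1+K)$ times (Appendix A). The running time is therefore polynomial in $d,H,K,|\mathcal A|$.

**Comparison with the printed algorithm.** The regression, the penalty and the form of the update are those of APMPO. Two things differ.

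**1) The learning rate.** APMPO uses $\alpha_k=(\sum_{t\le k}(1+\eta_t^2))^{1/2}$ in place of $\alpha$. Its analysis, at equation (20) of Peng et al., assumes $\mathrm{KL}(\pi\|\pi_k)\le\log|\mathcal A|$ for every $k$. This can fail once $\pi_k$ is not uniform.

**2) The optimistic estimate.** APMPO uses $\hat Q=\langle\hat w,\phi\rangle+\beta\|\phi\|_{\Lambda_{k,h}^{-1}}$. Its analysis assumes $|\hat Q|\le H$ without enforcing it. Its covering argument (Lemma F.2) also omits the dependence of $\pi_k$ on all earlier bonus matrices. Our weight $c^2$ keeps the estimates bounded, and $M_h$ encodes the entire history of bonuses in $\tilde O(d^2)$ numbers.

## 5. Theoretical Results

### 5.1. Main Results with Slater's Condition

**Assumption 5.1.** Some policy $\bar\pi$ has $V_g^{\bar\pi}\ge b+\rho$, where $0<\rho\le H$.

**Theorem 5.2.** *Suppose Assumptions 3.1 and 5.1 hold, and let $E=\sqrt{d^3H^4K}+d^3H^4$. For each choice of $\lambda$ below, repaired APMPO satisfies the stated bounds with probability at least $1-p$.*

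*(a) Unknown $\rho$. With $\lambda=\sqrt{K/H^3}$, we have $\mathcal R(K)=\tilde O(\sqrt{KH^5}+E)$ and*
$$\mathcal R_+(K)=\tilde O\Big(\sqrt{KH^5}+\frac{\sqrt{KH^7}}{\rho^2}+\frac{HE}{\rho}\Big),\qquad \mathcal V_+(K)=\tilde O\Big(\frac{\sqrt{KH^5}}{\rho}+E\Big).$$

*(b) Known $\rho$. With $\lambda=\sqrt{K/H^3}/\min\{\rho,\sqrt H\}$, we have $\mathcal R(K)=\tilde O(\sqrt{KH^5}/\rho+E)$ and*
$$\mathcal R_+(K)=\tilde O\Big(\frac{\sqrt{KH^7}}{\rho}+\frac{HE}{\rho}\Big),\qquad \mathcal V_+(K)=\tilde O\big(\sqrt{KH^5}+E\big).$$

*Remark 5.3.* These bounds differ from Theorems 5.2 and 5.5 of Peng et al. in three places.

1. They print $\sqrt{d^3H^3K}$ for $E$. Their equation (81) bounds the estimation error by $\tilde O(\beta H\sqrt{dK})$. They then substitute $\beta=\tilde O(d\sqrt H)$, although their Lemmas F.2 and F.3 take $\beta$ of order $dH$. The consistent value gives $\sqrt{d^3H^4K}$.
2. Our $E$ includes $d^3H^4$, the cost of keeping the estimates bounded. This term is dominated once $K\ge d^3H^4$.
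3. We retain $\sqrt{KH^5}$ in the strong regret of (a). Their derivation also produces this term, and it is dominated when $\rho\le\sqrt H$.

### 5.2. Proof of Theorem 5.2

**Optimistic evaluation.** The estimator enters only through the next lemma, which is proved in Appendix A.

**Lemma 5.4.** *With probability at least $1-p$, the following hold for all $k,h,u$:*

*(i) $0\le T_{u,h}\hat V^k_{u,h+1}\le\hat Q^k_{u,h}\le3H$ pointwise;*

*(ii) $\hat V_u^k-V_u^{\pi_k}\le\varepsilon_k$, where $\varepsilon_k\ge0$ and $\mathcal E:=\sum_k\varepsilon_k=\tilde O(E)$.*

We work on this event. For any policy $\pi$, telescoping gives
$$V_u^\pi-\hat V_u^k=\sum_{h=1}^H\mathbb E_\pi\Big[(T_{u,h}\hat V^k_{u,h+1})(x_h,a_h)-\hat V^k_{u,h}(x_h)\Big].\tag{1}$$
Here $\mathbb E_\pi$ averages over a fresh trajectory, with the estimates held fixed.

**The key inequality.**

**Lemma 5.5.** *With or without Slater's condition,*
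$$\sum_{k=1}^K\Big(V^\star-\hat V_r^k+\frac\lambda2s_k^2\Big)\le5\lambda H^4\log|\mathcal A|+\frac K{2\lambda}.$$

*Proof.* Hoeffding's lemma states that $\log\mathbb Ee^X\le\mathbb EX+\ell^2/8$ if $X$ lies in an interval of length $\ell$. Apply it to the normalizing constant of the update, with $\ell=3H(1+\eta_k)/\alpha$. Since $\alpha\ell^2/8\le(1+\eta_k^2)/(2\lambda H)$, we get for every $x$ and $a$
$$F_h^k(x,a)-\hat V^k_{r,h}(x)-\eta_k\hat V^k_{g,h}(x)\le\alpha\log\frac{\pi_{k+1,h}(a|x)}{\pi_{k,h}(a|x)}+\frac{1+\eta_k^2}{2\lambda H}.$$
Let $\pi$ be feasible. Take $\mathbb E_\pi$ and sum over $h$. By (1), Lemma 5.4(i) and $\eta_k=\lambda s_k$,
$$V_r^\pi-\hat V_r^k+\eta_k(V_g^\pi-\hat V_g^k)\le\alpha\sum_h\mathbb E_\pi\log\frac{\pi_{k+1,h}(a_h|x_h)}{\pi_{k,h}(a_h|x_h)}+\frac1{2\lambda}+\frac\lambda2s_k^2 .$$
Feasibility gives $\eta_k(V_g^\pi-\hat V_g^k)\ge\lambda s_k^2$, which is twice the last term. Now sum over $k$. The logarithms telescope, and they contribute at most $\alpha H\log|\mathcal A|$ because $\pi_1$ is uniform. Finally, take the supremum over $\pi$. ∎

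**The price of violation.** Put $\xi=H/\rho\ge1$.

**Lemma 5.6.** *Under Assumption 5.1, $(\Delta_k)_+\le\Delta_k+\xi v_k$.*

*Proof.* Follow $\pi_k$ for a whole episode with probability $\rho/(\rho+v_k)$, and follow $\bar\pi$ otherwise. This mixture has expected utility at least $b$. The policy that draws $a_h$ from its conditional law given $x_h$ under the mixture has the same state-action marginals, by induction on $h$, so it is feasible. Hence $\frac{\rho}{\rho+v_k}V_r^{\pi_k}\le V^\star$. This gives $-\Delta_k\le v_kV^\star/\rho\le\xi v_k$, and the claim follows. ∎

**Regret analysis.** Lemma 5.4(ii) gives $\Delta_k\le V^\star-\hat V_r^k+\varepsilon_k$ and $v_k\le s_k+\varepsilon_k$. So Lemma 5.5 yields
$$\mathcal R(K)+\frac\lambda2\sum_ks_k^2\le5\lambda H^4\log|\mathcal A|+\frac K{2\lambda}+\mathcal E.\tag{2}$$
Using Lemma 5.6 and $\xi s_k\le\lambda s_k^2/4+\xi^2/\lambda$, we obtain
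$$\mathcal R_+(K)+\frac\lambda4\sum_ks_k^2\le5\lambda H^4\log|\mathcal A|+\frac{2\xi^2K}\lambda+2\xi\mathcal E.\tag{3}$$

**Violation analysis.** Since $\mathcal R_+(K)\ge0$, inequality (3) also bounds $\sum_ks_k^2$. By Cauchy–Schwarz and $2\sqrt{2\xi K\mathcal E/\lambda}\le2\xi K/\lambda+\mathcal E$,
$$\mathcal V_+(K)\le\Big(K\sum_ks_k^2\Big)^{1/2}+\mathcal E\le5H^2\sqrt{K\log|\mathcal A|}+\frac{5\xi K}\lambda+2\mathcal E.\tag{4}$$
Substitute the two choices of $\lambda$ into (2)–(4), and use $H^2\sqrt K\le E$. This proves Theorem 5.2. ∎

### 5.3. Results Beyond Slater's Condition

The threshold relaxation of Peng et al. gives the counterpart of their Theorem 5.11.

**Corollary 5.7.** *Suppose only Assumption 3.1 holds. Run repaired APMPO with threshold $b-K^{-1/4}$ and $\lambda=K^{3/4}/H$. With probability at least $1-p$,*
$$\mathcal R_+(K)=\tilde O(H^3K^{3/4}+HEK^{1/4}),\qquad\mathcal V_+(K)=\tilde O(K^{3/4}+E).$$

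*Proof.* The relaxed problem satisfies Assumption 5.1 with $\rho=K^{-1/4}$, and its optimal value is at least $V^\star$. Apply (3) and (4) to it. Restoring the threshold adds at most $K^{3/4}$ to the violation. ∎

### 5.4. Why the Statement Needs Correction

Both propositions concern the printed estimator and a uniform initial policy. They hold whether or not $\hat Q$ is truncated to $[0,H]$. The proofs are in Appendix B and are not used above.

**Proposition 5.8 (the learning rate).** *Let $H=2$, $K=n^9$, $2\le d\le n$ and $\rho=d/n^3$. Let $\lambda\le K$ and $d\le\beta=\tilde O(d)$. There is a linear CMDP with Slater constant $\rho$ on which printed APMPO has $\mathcal V_+(K)\ge dn^6/3$, with probability tending to one as $n\to\infty$.*

These ranges include the printed choices of $\lambda$ and $\beta$. For $d=2$ the violation is $\Omega(K^{2/3})$, whereas $\tilde O(\sqrt K)$ is claimed for known $\rho$. For $d=n$ it is $\Omega(n^7)$, whereas $\tilde O(n^{6.5})$ is claimed for unknown $\rho$.

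**Proposition 5.9 (the power of $H$).** *Let $d=n^2$, $H=n^3$, $K=n^{24}$ and $dH\le\beta=\tilde O(dH)$, with $n$ large. There is a linear CMDP satisfying Slater's condition on which APMPO has $\mathcal V_+(K)\ge n^8\sqrt K/9$ with probability at least $1/2$. This holds for every $\lambda$, with either the printed or a constant learning rate.*

The printed bound for known $\rho$ would be $\tilde O(n^{7.5}\sqrt K)$. So repairing the learning rate does not restore the printed exponent.

## 6. Limitations and Future Work

Theorem 5.2 concerns the repaired algorithm. We do not know whether a constant learning rate would suffice with the printed estimator, or whether the term $d^3H^4$ can be removed. Our examples refute the printed violation bounds. They do not show that the extra factor $\sqrt H$ is necessary in the regret.

## 7. Conclusion

When the weight of the KL term is proportional to the penalty parameter, each episode's penalty pays for that episode's update. This observation and a mixing argument give all the strong guarantees of penalty matching, in corrected form.

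## A. Proof of Lemma 5.4

We use the following case of Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\phi_\tau\in\mathbb R^d$ be predictable, let $\zeta_\tau$ be martingale differences with $|\zeta_\tau|\le\sigma$, and put $\Lambda_k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. With probability at least $1-\delta$, for all $k$,
$$\Big\|\sum_{\tau\le k}\phi_\tau\zeta_\tau\Big\|^2_{\Lambda_k^{-1}}\le\sigma^2\big(\log\det\Lambda_k+2\log(1/\delta)\big).\tag{5}$$

**Step 1: The bonus matrices.** Cauchy–Schwarz for the form $\Lambda_{k,h}-M_h$ gives $mm^\top\preceq\Lambda_{k,h}-M_h$. So each update preserves $M_h\preceq\Lambda_{k,h}\preceq(1+K)I$, and $\|m\|^2\le K$.

Moreover, $\langle m,z\rangle^2=\|z\|^2_{\Lambda_{k,h}-M_h}>\|z\|^2_{M_h}$. Thus each update multiplies $\det M_h$ by $1+\|m\|^2_{M_h^{-1}}>2$. There are therefore at most $J=\lfloor d\log_2(1+K)\rfloor$ updates for each $h$. When the loop of episode $k$ ends,
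$$M_h\preceq\Lambda_{k,h}\preceq2M_h.\tag{6}$$

**Step 2: A small function class.** Fix $h$. Given $m_1,\dots,m_J\in\mathbb R^d$, let $U_j=[m_1\cdots m_j]$. For $0\le j\le J$ define
$$c_j=\min\{1,\beta\|\phi\|_{(I+U_jU_j^\top)^{-1}}\},\qquad\psi_j=\big((1-c_j^2)\phi,\ (1-c_j^2)c_j+B_hc_j^2\big)\in\mathbb R^{d+1}.$$
Let $\mathcal F_h$ consist of the functions
$$x\mapsto\sum_a\pi(a|x)\langle\omega,\psi_J(x,a)\rangle,\qquad\text{where }\ \pi(a|x)\propto\exp\sum_{j=0}^J\langle\omega_j,\psi_j(x,a)\rangle,\tag{7}$$
truncated to $[0,B_h]$. The parameters $m_i,\omega_j,\omega$ have $O(d^2\iota)$ coordinates in total, each ranging over $[-4HK^2,4HK^2]$. Put $\mathcal F_{H+1}=\{0\}$.

Suppose $U_j$ moves by $t$ in operator norm. The norm $z\mapsto\|(z,U_j^\top z)\|$ then changes by a factor of at most $1+t$, and so does its dual. The dual norm of $\phi$ is at most $1$, so $c_j$ moves by at most $\beta t$.

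The logits and the inner product in (7) are polynomials of bounded degree in $c_j,\omega_j,\omega$, with coefficients $O(H)$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence (7) is $(\beta dHK)^{O(1)}$-Lipschitz in its parameters, uniformly in $x$. A grid of parameters therefore gives a $1/K$-net of $\mathcal F_h$ in the supremum norm, with log-cardinality $O(d^2\iota(\iota+\log\beta))$.

**Step 3: Concentration.** For $f\in\mathcal F_{h+1}$ we have $T_{u,h}f=\langle w_f,\phi\rangle$, where $w_f=\theta_{u,h}+\int f\,d\mu_h$ has norm at most $3H\sqrt d$. Put
$$\zeta_\tau=u_h^\tau+f(x^\tau_{h+1})-\langle w_f,\phi_h^\tau\rangle .$$
For fixed $f$ these are martingale differences bounded by $3H$. The regression of episode $k$, run with $f$ as the next value function, returns $\hat w_f$ with
$$\hat w_f-w_f=\Lambda_{k,h}^{-1}\Big(\sum_{\tau\le k}\phi_h^\tau\zeta_\tau-w_f\Big).$$
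Apply (5) with a union bound over $u$, $h$ and the net. Replacing $f$ by its nearest net point changes the sum by at most $2$ in norm. So, with probability at least $1-p/2$, for all $k,h,u$ and all $f\in\mathcal F_{h+1}$,
$$\|\hat w_f-w_f\|_{\Lambda_{k,h}}\le C_0dH\sqrt{\iota(\iota+\log\beta)}\le\beta .$$
Here $C_0$ is an absolute constant independent of $C$. The last inequality holds once $C\ge C_0\sqrt{3+\log C}$, because $\log\beta\le\log C+2\iota$. By (6),
$$|\langle\hat w_f,\phi\rangle-T_{u,h}f|\le\beta\|\phi\|_{M_h^{-1}}.\tag{8}$$

**Step 4: Optimism and boundedness.** On the event (8), we show that $\hat V^k_{u,h}\in\mathcal F_h$ by induction, forward in $k$ and backward in $h$. The case $h=H+1$ is trivial.

Write $c=c_h^k$ and $T=T_{u,h}\hat V^k_{u,h+1}$. The induction hypothesis gives $0\le T\le B_h-2$. Where $c<1$, inequality (8) gives
$$T\le\langle\hat w^k_{u,h},\phi\rangle+c\le T+2c\le B_h.$$
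Where $c=1$, we have $\hat Q^k_{u,h}=B_h$. In both cases
$$T\le\hat Q^k_{u,h}\le\min\{B_h,\ T+2c+3Hc^2\},\tag{9}$$
so $\hat V^k_{u,h}$ takes values in $[0,B_h]$.

It remains to check that it has the form (7). Let $m_1,\dots,m_J$ be the vectors added to $M_h$ so far, padded with zeros. For each $t\le k$ there is an index $j$ with $\hat Q^t_{u,h}=\langle(\hat w^t_{u,h},1),\psi_j\rangle$, and for $t=k$ we may take $j=J$. The logit of $\pi_{k,h}$ is $\sum_{t<k}F_h^t/\alpha$, and grouping its terms by $j$ gives (7).

The induction hypothesis also gives $\|\hat w^t_{u,h}\|\le3HK$ for $t\le k$, and $\eta_t\le\lambda H$ for $t<k$. Hence $(1+\eta_t)/\alpha\le1$, and all parameters lie in the allowed range. This completes the induction, and (9) proves part (i).

**Step 5: Summing the errors.** By (1) with $\pi=\pi_k$, and by (9), the inequality in part (ii) holds with
$$\varepsilon_k=\sum_h\mathbb E_{\pi_k}\big[2c_h^k+3H(c_h^k)^2\big].$$
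Let $X_k=\sum_h\|\phi_h^k\|^2_{\Lambda_{k-1,h}^{-1}}\in[0,H]$, and let $Y_k$ be its conditional mean given the first $k-1$ episodes. Each summand $t$ of $X_k$ lies in $[0,1]$, so
$$t\le2\log(1+t)=2\log\frac{\det\Lambda_{k,h}}{\det\Lambda_{k-1,h}}.$$
Hence $\sum_kX_k\le2dH\iota$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, iterated conditioning shows that $\exp(\sum_k(Y_k/2-X_k)/H)$ has mean at most $1$. By Markov's inequality, $\sum_kY_k\le6dH\iota$ with probability at least $1-p/2$.

Finally, (6) gives $(c_h^k)^2\le2\beta^2\|\phi\|^2_{\Lambda_{k-1,h}^{-1}}$. Therefore $Z:=\sum_{k,h}\mathbb E_{\pi_k}(c_h^k)^2\le12\beta^2dH\iota$. By Cauchy–Schwarz,
$$\mathcal E\le2\sqrt{KHZ}+3HZ=\tilde O\big(\sqrt{d^3H^4K}+d^3H^4\big).\qquad∎$$

## B. Proofs of the Counterexamples

Both examples have actions $\{1,2\}$, deterministic rewards and utilities, and features in $\{e_1,e_2\}\subset\mathbb R^d$. The next state always has one fixed law $\nu$, so $\mu_h=(\nu,\nu,0,\dots,0)$ satisfies Assumption 3.1. All estimates are nonnegative, and truncation to $[0,H]$ preserves the bounds on them derived below.

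### B.1. Proof of Proposition 5.8

Step 1 has feature $e_1$, gives no reward or utility, and leads to a uniformly random state in $\{y_0,y_1,y_2\}$. Set $\phi(y_0,a)=e_a$, and $\phi(y_i,a)=e_i$ for $i=1,2$. Take $\theta_{r,2}=e_1$, $\theta_{g,2}=6\rho e_2$ and $b=3\rho$.

A policy that plays action 2 at $y_0$ with probability $q$ has utility $2\rho(1+q)$. So the Slater constant is $\rho$, and $v_k=\rho(1-2q_k)_+$, where $q_k=\pi_{k,2}(2|y_0)$.

*The estimates at step 2.* Let $N_a^k$ count the occurrences of $e_a$ at step 2 in the first $k$ episodes. It is at least the number of visits to $y_a$, which is binomial with parameters $k$ and $1/3$. Hoeffding's inequality gives $\Pr(N_a^k<k/4)\le e^{-k/72}$. A union bound over $k\ge\log n$ shows that, with probability $1-o(1)$, we have $1+N_a^k\ge k/\log n$ for all $k$ and $a$. On this event, with $G=\beta\sqrt{\log n}$,
$$\hat Q^k_{u,2}(y_0,a)-u_2(y_0,a)=\frac\beta{\sqrt{1+N_a^k}}-\frac{u_2(y_0,a)}{1+N_a^k}\in\Big[0,\frac G{\sqrt k}\Big].$$

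*An initial phase without penalty.* For $k\le K_0:=\lfloor n^6/9\rfloor-1$, the bonus at step 1 alone gives $\hat V_g^k\ge\beta/\sqrt{k+1}\ge b$. In these episodes $\eta_k=0$ and $\alpha_k=\sqrt k$.

*The policy does not recover.* The logit $L_k=\log(q_k/(1-q_k))$ starts at $0$ and satisfies
$$L_{k+1}-L_k\le-\frac1{\alpha_k}+\frac{1+\eta_k}{\alpha_k}\Big(6\rho+\frac G{\sqrt k}\Big).$$
Since $\eta_k\le K$, we have $\sum_k(1+\eta_k)^2/\alpha_k^2\le2(1+\log\alpha_K^2)=O(\log n)$. By Cauchy–Schwarz, the positive terms sum to $\tilde O(\rho\sqrt K+G)=\tilde O(n^{5/2})$.

The negative terms of the initial phase sum to at most $-\sqrt{K_0}$, which is of order $-n^3$. For large $n$, it follows that $q_k\le1/4$ for all $K_0<k\le K$. Hence $\mathcal V_+(K)\ge(K-K_0)\rho/2\ge dn^6/3$. ∎

### B.2. Proof of Proposition 5.9

Take a single state, with $\phi(a)=e_a$ and zero rewards. Let $\gamma=\beta/(4\sqrt{K+1})$. At every step, action 1 has utility $0$ and action 2 has utility $2\gamma$. Set $b=3H\gamma/2$, so that $\rho=H\gamma/2$. For large $n$ we have $2\gamma\le1$ and $2\gamma H\le\beta/2$.

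We claim that $\hat V^k_{g,h}\ge2\gamma(H-h+1)$. Suppose $\hat V^k_{g,h+1}\ge t:=2\gamma(H-h)$, and note that $t\le\beta/2$. An action played $N\le K$ times at step $h$ has
$$\hat Q^k_{g,h}\ge\frac{Nt}{N+1}+\frac\beta{\sqrt{N+1}}\ge t+\frac\beta{2\sqrt{N+1}}\ge t+2\gamma .$$
The claim follows by backward induction. In particular $\hat V_g^k\ge b$, so $\eta_k=0$ in every episode.

The policies therefore ignore the utilities, and their joint law is invariant under exchanging the two actions. With probability at least $1/2$, then, $\sum_kV_g^{\pi_k}\le KH\gamma$. On that event,
$$\mathcal V_+(K)\ge Kb-KH\gamma=\frac{KH\gamma}2\ge\frac{dH^2\sqrt K}9=\frac{n^8\sqrt K}9.\qquad∎$$
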